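\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\Large\bf Parameter Estimation in Continuous-state Branching Processes with Immigration: Many Types and an Arbitrary Sampling Step}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\narrower\noindent\textit{Abstract:} We estimate the coefficients of a stationary $d$-type branching diffusion with immigration from $n$ observations taken at a fixed step. The number of types may be far larger than $n$. The step is arbitrary, so the conditional mean need not determine the drift. Under stability and boundedness conditions, and without sparsity, all interaction and diffusion coefficients are recovered simultaneously at the rate $\sqrt{\log(dn)/n}$. This rate is minimax for $d\ge n$, and we also find the minimax rate for the immigration vector. Under weak sparsity, a one-step correction is asymptotically normal at the rate $\sqrt n$.\par}

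\section{Introduction}

Continuous-state branching processes go back to Ji\v{r}ina (1958), and Kawazu and Watanabe (1971) added immigration to them. The resulting CBI-processes model interacting populations and, following Cox et al.\ (1985), interest rates. We consider the $d$-type diffusion
\begin{equation}\label{sde}
dX_t=(A-BX_t)\,dt+\Sigma\sqrt{X_t}\,dW_t .
\end{equation}
Here $A=(a_i)\in(0,\infty)^d$, $\Sigma=\diag(\sigma_i)$, $\sqrt{X_t}=\diag(\sqrt{X_{t,i}})$, and $W$ is a standard Brownian motion in $\R^d$. For $i\ne j$, the number $-B_{ij}\ge0$ is the rate at which type $j$ produces type $i$. There is a unique non-negative strong solution (Barczy, Li and Pap, 2015). The data are $X_0,X_1,\dots,X_n$. A general step $\Delta$ reduces to this case on multiplying $(A,B,\Sigma^2)$ by $\Delta$.

For one type, estimation from such data was studied by Overbeck and Ryd\'en (1997), Huang et al.\ (2011) and Li and Ma (2015). For two subcritical types, Xu (2013) proved strong consistency and asymptotic normality of weighted conditional least squares estimators (WCLSEs). Barczy, K\"ormendi and Pap (2015) treated a symmetric critical two-type model.

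The method of Xu (2013) regresses $X_{k+1}$ on $X_k$ to estimate $\Gamma=e^{-B}$, and then takes a logarithm. Both steps fail for general $d$. The regression is singular when $d\ge n$. Moreover, $\Gamma$ does not determine $B$ even when $d=3$. To see this, let $\Pi$ be a cyclic permutation matrix of order three and put
\begin{equation}\label{ex}
B=(1+\beta)I-\beta\Pi,\qquad \beta=4\pi/\sqrt3;
\end{equation}
compare Speakman (1967). The eigenvalues are $1$ and $1+3\beta/2\pm2\pi\sqrt{-1}$, so $e^{-B}=e^{-B^\T}$. Suppose all $a_i$ are equal and all $\sigma_i$ are equal. Then $B$ and $B^\T$ give the stationary samples the same means and autocovariances, although the cycle runs in opposite directions. For Ornstein--Uhlenbeck processes with these two drifts and standard noise, the samples even have the same law. This is the aliasing problem of Phillips (1973).

The existing high-dimensional theory avoids this problem. The drift estimators of Ga\"iffas and Matulewicz (2019), Amorino et al.\ (2024) and Dexheimer and Jeszka (2026) use a continuous record, or have a discretization error that vanishes only with the step. Results on vector autoregressions, such as Han et al.\ (2015) and Deshpande et al.\ (2023), concern $\Gamma$ rather than $B$. They also involve an $\ell_1$ bound on the inverse covariance matrix or its estimate.

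We show that branching noise removes aliasing, with constants that do not depend on $d$. This lets us extend consistency and asymptotic normality from two types to any $d$ with $\log(dn)\le n^{1/10}$, with optimal rates. No spectral restriction on the step, irreducibility, Feller condition or assumption on the inverse covariance is needed. The key is to weight the regression by $e^{-LX_{k+1,i}}$, a function of the \emph{response}. The weighted conditional mean is still affine. For large $L$ it reflects the dynamics near the face $\{x_i=0\}$, which reveals the $i$th row of $B$ up to a scalar factor.

Several ingredients are borrowed. Exponential moment conditions for affine models appear in Singleton (2001). Hansen and Scheinkman (1995) derived estimating equations from the fact that the generator commutes with the transition operator. Debiasing and the capped measure of sparsity are from Zhang and Zhang (2014), and debiasing with predictable weights is developed in Deshpande et al.\ (2023). Our weights come from the balancing strategy of Spencer (1977), in the product form of Cesa-Bianchi et al.\ (2007). We threshold as in Bickel and Levina (2008) and estimate variances from blocks as in Ibragimov and M\"uller (2010).

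Section~2 gives the ergodic properties and the identification inequality. Section~3 constructs the estimators, and Section~4 states their properties. The proofs occupy Section~5.

\section{Multitype CBI-processes, ergodicity and identification}

For a vector, matrix or array, $|\cdot|$ is the largest absolute entry. The vector norms $|\cdot|_1,|\cdot|_2$ are as usual, $\|\cdot\|_p$ is the $L^p$ norm, and $\circ$ is the entrywise product. For a matrix $G$, let $\|G\|$ be the largest absolute row or column sum. This norm is submultiplicative and dominates the spectral norm, and
\[
|GH|\le\min(\|G\|\,|H|,\ |G|\,\|H\|),\qquad |Gx|\le|G|\,|x|_1 .
\]
Put $c_i=\sigma_i^2/2$ and $P_t=e^{-Bt}$. For $d\ge2$ and $K\ge1$, let $\Theta_d(K)$ consist of the parameters $\theta=(A,B,c)$ with
\begin{equation}\label{class}
K^{-1}\le a_i,c_i\le K,\qquad \|B\|\le K,\qquad \|P_t\|\le Ke^{-t/K}\quad(t\ge0).
\end{equation}
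The last condition holds if all row and column sums of $B$ are at least $1/K$. In fixed dimension, every subcritical parameter with positive $a_i,\sigma_i$ lies in some $\Theta_d(K)$. This includes all those of Xu (2013), and also (\ref{ex}). Throughout, $C$ denotes constants that depend only on $K$.

The transition kernel $Q_t$ is given by
\begin{equation}\label{lap}
\E_xe^{-\langle\lambda,X_t\rangle}=\exp\Big\{-\langle x,v_t(\lambda)\rangle-\int_0^t\langle A,v_u(\lambda)\rangle du\Big\},\qquad\lambda\in\R_+^d,
\end{equation}
where $\partial_tv_t=-\phi(v_t)$, $v_0=\lambda$ and $\phi(\lambda)=B^\T\lambda+c\circ\lambda\circ\lambda$.

\begin{proposition}\label{erg}
Let $\theta\in\Theta_d(K)$. Then
\begin{equation}\label{tv}
\|Q_h(x,\cdot)-Q_h(0,\cdot)\|_{\rm TV}\le C|x|_1e^{-h/K},\qquad h\ge1 .
\end{equation}
There is a unique stationary law. Its mean is $\mu=B^{-1}A$, and its covariance $V$ solves $BV+VB^\T=2\diag(c\circ\mu)$. Under this law, $C^{-1}\le\mu_i,V_{ii}\le C$, $\|V\|\le C$, and $\|X_{0,i}\|_p\le Cp$ for $p\ge2$.
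\end{proposition}

From now on $X$ is stationary, with natural filtration $(\F_t)$. We also use the equivalent parameter $\vartheta=(\mu,B,c)$. Let $J(\lambda)=Dv_1(\lambda)$ be the Jacobian matrix of $v_1$, so that $J(0)=\Gamma^\T$. Given $L>0$, put $J_i=J(Le_i)$ and $v^i=v_1(Le_i)$, and form the array
\[
F=F(\vartheta)=(\mu,\ V,\ \Gamma,\ J_1,\dots,J_d,\ v^1,\dots,v^d).
\]
A vector field is invariant under its own flow, so $J(\lambda)\phi(\lambda)=\phi(v_1(\lambda))$. For an arbitrary real matrix $B^*$ and vector $c^*$, put $\phi^*(\lambda)=B^{*\T}\lambda+c^*\circ\lambda\circ\lambda$ and
\begin{align*}
R(B^*,c^*;F)=\max\Big\{&\max_i|J_i\phi^*(Le_i)-\phi^*(v^i)|,\\
&\max_i|(B^*V)_{ii}-c_i^*\mu_i|,\ \ |B^*\Gamma-\Gamma B^*|\Big\}.
\end{align*}
This is a maximum of absolute values of \emph{linear} functions of $(B^*,c^*)$, and it vanishes at $(B,c)$. The next theorem says that approximate zeros differ from $(B,c)$ essentially by a change of time scale.

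\begin{theorem}\label{id}
There is $L=L(K)$ such that the following hold for all $d$ and all $\theta\in\Theta_d(K)$.

{\rm(a)} For any $(B^*,c^*)$, with $t_i=c_i^*/c_i$ and $T=\diag(t_i)$,
\[
|B^*-TB|+|T\Gamma-\Gamma T|\le C\,R(B^*,c^*;F).
\]

{\rm(b)} For every direction $\delta\in\R^{d^2+2d}$, we have $|\delta|\le C\,|DF(\vartheta)\delta|$.
\end{theorem}

We fix this value of $L$ in what follows.

\section{The estimators of $(A,B)$ and $\Sigma$}

Put
\[
\ell=\log(dn),\qquad \eps=\sqrt{\ell/n},\qquad \eps_m=\sqrt{\ell/m}.
\]
The estimators use $L$ and two further constants $\kappa,\kappa_1\ge1$, chosen in Section~5 as functions of $K$. Ties in convex problems are resolved by least Euclidean norm, and ties on a grid by the smallest point. An estimator that is undefined is set to zero.

Differentiating (\ref{lap}) in $\lambda$ gives
\begin{equation}\label{reg}
\E\big[e^{-\langle\lambda,X_{k+1}\rangle}\big(X_{k+1}-J(\lambda)^\T X_k-\rho(\lambda)\big)\,\big|\,\F_k\big]=0,
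\end{equation}
where $\rho(\lambda)=\int_0^1Dv_t(\lambda)^\T A\,dt$. We use this regression for $\lambda$ in the grid $\mathcal G=\{qLe_i/n:0\le q\le n,\ 1\le i\le d\}$.

\medskip\noindent\textbf{Weighted regression on a block.}
Consider a block of times $[k_0,k_0+2m]$ and let $S=\{k_0+1,k_0+3,\dots,k_0+2m-1\}$. Fix $\lambda\in\mathcal G$ and $j\le d$. Put $g_k=e^{-\langle\lambda,X_{k+1}\rangle}$, $x_k=(1,X_k)$ and $\bar e_j=(0,e_j)$, with coordinates numbered $0,\dots,d$. Start from $w^+=w^-=(1,\dots,1)\in\R^{d+1}$. For $k\in S$ in increasing order, set
\begin{equation}\label{bal}
\begin{gathered}
u_k=\kappa\sgn\langle w^+-w^-,x_k\rangle,\qquad \Delta_k=g_k(\bar e_j-u_kx_k),\\
w_l^\pm\leftarrow w_l^\pm\max\big(1\pm\eps_m\Delta_{k,l}/\kappa,\ \tfrac12\big),\qquad 0\le l\le d.
\end{gathered}
\end{equation}
Given pilot values $\tilde J(\lambda),\tilde\rho(\lambda)$, define the $j$th row of $\hat J(\lambda)$ by
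\begin{equation}\label{Jhat}
\hat J(\lambda)^\T e_j=\tilde J(\lambda)^\T e_j+\frac{\sum_{k\in S}g_ku_k\big(X_{k+1}-\tilde J(\lambda)^\T X_k-\tilde\rho(\lambda)\big)}{\sum_{k\in S}g_k}.
\end{equation}
The array $\hat F$ consists of the sample mean and covariance of $(X_k)_{k\in S}$, normalized by $1/m$, together with
\[
\hat\Gamma=\hat J(0)^\T,\qquad \hat J_i=\hat J(Le_i),\qquad \hat v^i=\frac Ln\sum_{q=1}^n\hat J(qLe_i/n)e_i .
\]

\medskip\noindent\textbf{The first estimator.}
Let $n'=\lfloor n/2\rfloor$. Compute $\hat F$ on $[0,2\lfloor n'/2\rfloor]$ with all pilots equal to zero, and call its sample mean $\tilde\mu$.
\begin{enumerate}
\item Minimize $R(B^*,c^*;\hat F)$ over $\|B^*\|\le K$ and $c^*\in[K^{-1},K]^d$. This is a linear program.
\item For each $i$, let $\tau_i$ minimize $|e_i^\T(e^{-\tau B^*}-\hat\Gamma)|$ over $\tau\in\{qK^2/n:0\le q\le n\}$. Put $\bar B_{ij}=\tau_iB^*_{ij}$ and $\tilde c_i=\tau_ic_i^*$.
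\item Put $\tilde B_{ij}=\sgn(\bar B_{ij})(|\bar B_{ij}|-\kappa_1\eps)_+$, $\tilde A=\tilde B\tilde\mu$ and $\tilde\sigma_i^2=2\tilde c_i$.
\end{enumerate}
Apart from the linear program, this takes polynomially many elementary operations and matrix exponentials. Write $\tilde\vartheta=(\tilde\mu,\tilde B,\tilde c)$.

\medskip\noindent\textbf{The one-step estimator.}
Choose an integer $M\le\log n$ and put $m=\lfloor n/(8M)\rfloor$. Place $M$ blocks of length $2m$ in $[n',n]$, each preceded by a gap of length $\lceil\ell^2\rceil$. Compute $\hat F^{(b)}$ on the $b$th block, taking as pilots the values of $J(\lambda),\rho(\lambda)$ at the parameter $\tilde\vartheta$. For a coordinate $\alpha$ of $\vartheta$, let $y_\alpha$ minimize $|y|_1$ subject to $y^\T DF(\tilde\vartheta)=e_\alpha^\T$. Define
\[
\hat\vartheta^{(b)}_\alpha=\tilde\vartheta_\alpha+y_\alpha^\T\big(\hat F^{(b)}-F(\tilde\vartheta)\big),\qquad
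\hat\vartheta=\frac1M\sum_{b=1}^M\hat\vartheta^{(b)}.
\]
For a set $\mathcal I$ of coordinates, put
\[
\hat\Omega_n=\frac n{M^2}\sum_{b=1}^M(\hat\vartheta^{(b)}-\hat\vartheta)_{\mathcal I}(\hat\vartheta^{(b)}-\hat\vartheta)_{\mathcal I}^\T .
\]

\section{Consistency, optimal rates and asymptotic normality}

The effective sparsity of $B$ is
\[
s=s(B)=\big\|\big(\min(1,|B_{ij}|/\eps)\big)_{i,j}\big\| .
\]
It is at most the largest number of non-zero entries in a row or column, and always $s\eps\le K$. The estimator $\tilde\vartheta$ does not use $s$.

\begin{theorem}\label{rate}
Let $\ell^{10}\le n$ and $\theta\in\Theta_d(K)$. With probability at least $1-Cn^{-2}$,
\[
|\tilde B-B|+|\tilde c-c|+|\tilde\mu-\mu|\le C\eps,\qquad
\|\tilde B-B\|+|\tilde A-A|\le Cs\eps,
\]
and each $\tilde B_{ij}$ lies between $0$ and $B_{ij}$. In particular, for fixed $d$ and $\theta$, the estimator $(\tilde A,\tilde B,\tilde\Sigma)$ is strongly consistent.
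\end{theorem}

The rates for $B$, $c$ and $A$ cannot be improved.

\begin{theorem}\label{low}
There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $K\ge5$, $d\ge n\ge n_0$, $\ell^{10}\le n$ and $s_0\ge2$. For any estimators $\check A,\check B,\check c$ based on $X_0,\dots,X_n$, each of the four events
\begin{gather*}
|\check B-B|\ge\gamma\eps,\qquad |\check c-c|\ge\gamma\eps,\\
\|\check B-B\|\ge\gamma\min(s_0\eps,1),\qquad|\check a_1-a_1|\ge\gamma\min(s_0\eps,1)
\end{gather*}
has probability at least $1/4$ under some $\theta\in\Theta_d(K)$ with $s(B)\le s_0$.
\end{theorem}

Thus $B$ and $\Sigma$ can be estimated entrywise without sparsity, while $A$ cannot. Even for $s\le2$, no estimator of $a_1$ is uniformly $\sqrt n$-consistent when $d\ge n$. For this reason the central limit theorem is stated for $\vartheta=(\mu,B,c)$.

\begin{theorem}\label{clt}
Let $d=d_n$ and $\theta=\theta_n\in\Theta_d(K)$, with $\ell^{10}\le n$. Suppose that $M\to\infty$, $M\le\log n$ and $Ms\ell/\sqrt n\to0$. Let $\mathcal I=\mathcal I_n$ be any set of $r$ coordinates, with $r$ fixed. Then there are $\F_{n'}$-measurable covariance matrices $\Omega_n$ with $|\Omega_n|\le C$ such that $\hat\Omega_n-\Omega_n\to0$ in probability and, for every $z\in\R^r$,
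\[
\E\Big[e^{\sqrt{-1}\,\langle z,\sqrt n(\hat\vartheta-\vartheta)_{\mathcal I}\rangle}\,\Big|\,\F_{n'}\Big]-e^{-z^\T\Omega_nz/2}\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

\begin{remark}\rm
A suitable $M$ exists whenever $s\log(dn)=o(\sqrt n)$. This always holds for fixed $d$, and then the delta method gives the corresponding statement for $(\hat B\hat\mu,\hat B,\hat\Sigma)$ as an estimator of $(A,B,\Sigma)$. For $r=1$ and any $\eta>0$, the interval $\hat\vartheta_\alpha\pm z_*\{(\hat\Omega_n+\eta)/n\}^{1/2}$, with $z_*$ a normal quantile, has asymptotically at least its nominal coverage.
\end{remark}

\begin{remark}\rm
We do not claim that $\Omega_n$ is minimal or prove that it is non-singular. Nor do we claim that the sparsity condition in Theorem~\ref{clt} is necessary. The bound $K$ is taken as known, and the dependence of the constants on $K$ has not been optimized.
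\end{remark}

\section{Proofs}

We use two standard inequalities, valid for $p\ge2$ with an absolute constant $C_0$. For a continuous martingale $Y$ started at zero, $\|Y_t\|_p\le C_0\sqrt p\,\|\langle Y\rangle_t^{1/2}\|_p$ (Barlow and Yor, 1982). For martingale differences $D_k$ with conditional variances $s_k^2$,
\begin{equation}\label{ros}
\Big\|\sum_kD_k\Big\|_p\le C_0\sqrt p\,\Big\|\Big(\sum_ks_k^2\Big)^{1/2}\Big\|_p+C_0p\,\big\|\max_k|D_k|\big\|_p
\end{equation}
(Pinelis, 1994, Theorem 4.1). Inequalities between vectors or matrices are entrywise.

\medskip\noindent\textbf{Proof of Proposition \ref{erg}.}
The off-diagonal entries of $-B$ are non-negative. Hence $P_t\ge0$ and $(P_t)_{ii}\ge e^{-B_{ii}t}$. With (\ref{class}), this gives $K^{-1}\le B_{ii}\le K$ and $\|B^{-1}\|\le K^2$. By comparison, $0\le v_t(\lambda)\le P_t^\T\lambda$. The function $y(t)=|v_t(\lambda)|$ satisfies $y'\le Ky-y^2/K$ almost everywhere. Therefore, uniformly in $\lambda$,
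\begin{equation}\label{down}
|v_t(\lambda)|\le C/t\quad(0<t\le1),\qquad |v_h(\lambda)|\le Ce^{-h/K}\quad(h\ge1).
\end{equation}
By (\ref{lap}), $Q_h(x,\cdot)$ is the convolution of $Q_h(0,\cdot)$ and a law with Laplace transform $e^{-\langle x,v_h(\lambda)\rangle}$. Letting all coordinates of $\lambda$ tend to infinity shows that this law gives mass at least $1-C|x|_1e^{-h/K}$ to the origin. This proves (\ref{tv}), and with it uniqueness of the stationary law.

Let $X^0$ be the solution started at zero. Its mean is $\int_0^tP_uA\,du$, and
\[
X_t^0-\E X_t^0=\int_0^tP_{t-u}\Sigma\sqrt{X_u^0}\,dW_u .
\]
On a finite horizon, $m_p=\sup_{t,i}\|X^0_{t,i}\|_p$ is finite. The martingale inequality and Minkowski's inequality give $\|w^\T(X_t^0-\E X_t^0)\|_p\le C\sqrt{pm_p}\,|w|_2$. Taking $w=e_i$ yields $m_p\le C+C\sqrt{pm_p}$, so $m_p\le Cp$ whatever the horizon. Thus
\begin{equation}\label{mom}
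\|w^\T(X_t^0-\E X_t^0)\|_p\le Cp\,|w|_2 .
\end{equation}

For $j\in\mathbb Z$, let $Z^{(j)}$ be independent solutions started from zero at time $j$, with $A$ replaced by $A\mathbf 1_{[j,j+1]}(t)$. By the branching property, $\sum_{j\ge-q}Z^{(j)}$ is a copy of $X^0$ started at time $-q$. Letting $q\to\infty$ gives the stationary version
\begin{equation}\label{clus}
X_k=\sum_{j<k}Z^{(j)}_k,\qquad k\in\mathbb Z .
\end{equation}
It inherits the moment bounds. It has $\mu=\int_0^\infty P_tA\,dt$ and $V=2\int_0^\infty P_t\diag(c\circ\mu)P_t^\T dt$. The remaining assertions follow from these formulas, (\ref{class}) and $(P_t)_{ii}\ge e^{-Kt}$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{id}.}
Until $L$ is chosen in Step~3, all constants are independent of $L\ge3$. Fix $i$ and write $v(t)=v_t(Le_i)$.

\emph{Step 1: the size of $v$.} By (\ref{down}), $v_i(t)\le\min(KL,C/t)$, so $\int_0^1v_i\,dt\le C\log L$. Let $U=KI-B\ge0$, and let $w(t)$ be $v(t)$ with its $i$th coordinate replaced by zero. Then $w(0)=0$ and $w'\le U^\T w+v_iU^\T e_i$. Since $Ue^U\le e^{2U}=e^{2K}\Gamma^2$, we obtain
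\begin{equation}\label{vsize}
v_a(t)\le C(\log L)\,(\Gamma^2)_{ia}\qquad(a\ne i,\ 0\le t\le1).
\end{equation}
In particular $|v^i|_1\le C\log L$. Also $|v^i|\le C$ by (\ref{down}).

\emph{Step 2: a partial inverse of $J_i$.} We claim that, for $L$ large and all $x\in\R^d$,
\begin{equation}\label{inv}
x_*:=\max_{a\ne i}|x_a|\le C(\log L)^C|J_ix|+C|x_i|/L .
\end{equation}
Let $z(t)=Dv_t(Le_i)x$. It solves
\[
z'=-\big(B^\T+2\diag(c\circ v)\big)z,\qquad z(0)=x,\qquad z(1)=J_ix .
\]
Put $\eta=1/\log L$. By (\ref{down}), the coefficient matrix has norm at most $C/t$. Gronwall's inequality, run backwards from $1$ to $\eta$, gives $|z(\eta)|\le(\log L)^C|J_ix|$.

Put $H_a(t)=\exp\int_0^t(B_{aa}+2c_av_a)\,du$, which is increasing in $t$. Then
\begin{equation}\label{H}
H_a(t)z_a(t)-x_a=-\int_0^tH_a(u)\sum_{b\ne a}B_{ba}z_b(u)\,du .
\end{equation}
We have $v_i\ge y$, where $y'=-Ky-c_iy^2$ and $y(0)=L$. Moreover,
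\[
\exp\Big(-c_i\int_0^ty\,du\Big)=\frac{e^{Kt}y(t)}L\le\frac{e^{Kt}}{1+c_iLt}.
\]
Hence $1/H_i(t)\le C(1+Lt/K)^{-2}$ on $[0,1]$. Let $z_*=\sup_{t\le\eta}\max_{a\ne i}|z_a(t)|$. Equation (\ref{H}) with $a=i$ now gives
\[
\int_0^\eta|z_i|\,dt\le C|x_i|/L+K\eta^2z_* .
\]
For $a\ne i$ and $t\le\eta$, (\ref{vsize}) shows that $1\le H_a(t)\le C$. So (\ref{H}) yields
\[
|H_a(t)z_a(t)-x_a|\le C\eta z_*+C|x_i|/L .
\]
For small $\eta$, this implies first that $z_*\le2x_*+C|x_i|/L$. Taking $t=\eta$ then gives $x_*\le C|z(\eta)|+C|x_i|/L$, which proves (\ref{inv}).

\emph{Step 3: part} (a). Write $E=B^*-TB$, $\zeta=|T\Gamma-\Gamma T|$ and $R=R(B^*,c^*;F)$. Expanding the commutator of $T$ with $\Gamma^q$ gives
\begin{equation}\label{comm}
|t_a-t_i|\,(\Gamma^q)_{ia}\le qK^2\zeta\qquad(q\ge1).
\end{equation}
The polynomial $\psi=\phi^*-t_i\phi$ equals
\[
\psi(\lambda)=E^\T\lambda+B^\T(T-t_iI)\lambda+c\circ\lambda\circ(T-t_iI)\lambda .
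\]
Thus $\psi(Le_i)=LE^\T e_i$. By Step~1 and (\ref{comm}), $|\psi(v^i)|\le C(\log L)(|E|+\zeta)$. Since $J_i\phi(Le_i)=\phi(v^i)$, we also have $|J_i\psi(Le_i)-\psi(v^i)|\le R$. Applying (\ref{inv}) to $x=E^\T e_i$ gives
\[
\max_{a\ne i}|E_{ia}|\le\frac{C(\log L)^C}{L}\,(R+|E|+\zeta).
\]
Next, $(BV)_{ii}=c_i\mu_i$ implies $|(EV)_{ii}|\le R$. Since $V_{ii}\ge1/C$ and $\|V\|\le C$,
\[
|E_{ii}|\le CR+C\max_{a\ne i}|E_{ia}| .
\]
Finally, $B^*\Gamma-\Gamma B^*=(T\Gamma-\Gamma T)B+E\Gamma-\Gamma E$ and $\|B^{-1}\|\le K^2$, so $\zeta\le C(R+|E|)$. The three estimates hold for all $i$. Together they give
\[
|E|\le CR+C(\log L)^CL^{-1}(R+|E|).
\]
Choose $L=L(K)$ so that the coefficient of $|E|$ on the right is at most $1/2$. This proves (a).

We record a consequence. For $0\le u\le q=\lceil K^4\rceil$, we have $P_u\le e^{Kq}\Gamma^q$, because $P_{q-u}\ge e^{-Kq}I$. Since $B^*-t_iB=E+(T-t_iI)B$, part (a) and (\ref{comm}) give
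\begin{equation}\label{row}
|e_i^\T P_u(B^*-t_iB)|\le CR\qquad(0\le u\le K^4).
\end{equation}

\emph{Step 4: part} (b). Let $\delta=(\dot\mu,\dot B,\dot c)$ and $\dot F=DF(\vartheta)\delta$. Differentiate the identities $J_i\phi(Le_i)=\phi(v^i)$, $(BV)_{ii}=c_i\mu_i$ and $B\Gamma=\Gamma B$ in the direction $\delta$. The quantities $|\phi(Le_i)|_1$, $\|D\phi(v^i)\|$ and $\|B\|$ are bounded by $C$, so $R(\dot B,\dot c;F)\le C|\dot F|$. Apply (a) and (\ref{row}) to $(B^*,c^*)=(\dot B,\dot c)$. This gives
\[
e_i^\T\dot\Gamma=-\int_0^1e_i^\T P_u\dot BP_{1-u}\,du=-t_i\,e_i^\T B\Gamma+O(|\dot F|).
\]
Here and below, $O(\cdot)$ refers to the norm $|\cdot|$, with a constant depending only on $K$. Since $K^{-1}\le|e_i^\T B|\le|e_i^\T B\Gamma|\,\|e^B\|$, it follows that $|t_i|\le C|\dot F|$. Hence $|\dot c|+|\dot B|\le C|\dot F|$. Finally, $\dot\mu$ is a component of $\dot F$.\qed

\medskip
Three lemmas prepare the proof of Theorem~\ref{rate}. The first uses the projection method of Wu (2005).

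\begin{lemma}\label{conc}
Let $\xi_k=f(X_{k,a})f'(X_{k,b})$, where the functions $f,f'$ have Lipschitz constants and absolute values at zero bounded by $C$. For any set $S$ of $m$ integers and any $p\ge2$,
\[
\Big\|\sum_{k\in S}(\xi_k-\E\xi_k)\Big\|_p\le C\big(\sqrt{pm}+p^5m^{1/p}\big).
\]
\end{lemma}

\begin{proof}
Use (\ref{clus}). Let $\xi_k^{(h)}=\E[\xi_k\mid Z^{(k-1)},\dots,Z^{(k-h)}]$, with $\xi_k^{(0)}=\E\xi_k$, and let $D_k^{(h)}=\xi_k^{(h)}-\xi_k^{(h-1)}$. We have $\E Z^{(k-h)}_{k,a}\le Ce^{-h/K}$ and $0\le Z^{(k-h)}_{k,a}\le X_{k,a}$. Interpolation between $L^1$ and $L^4$ gives $\|Z_{k,a}^{(k-h)}\|_2\le Ce^{-h/C}$.

Replacing $Z^{(k-h)}$ by an independent copy and using the Cauchy--Schwarz inequality gives $\|D_k^{(h)}\|_1\le Ce^{-h/C}$. Also $\|D_k^{(h)}\|_{2p}\le Cp^2$. A second interpolation yields $\|D_k^{(h)}\|_p\le Cp^2e^{-h/(Cp)}$.

For $k$ in one residue class modulo $h$, the variables $D_k^{(h)}$ are independent and centred. Hence (\ref{ros}) gives
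\[
\Big\|\sum_{k\in S}D_k^{(h)}\Big\|_p\le Ch\big(\sqrt{pm}\,e^{-h/C}+p^3m^{1/p}e^{-h/(Cp)}\big).
\]
Sum over $h\ge1$.
\end{proof}

\begin{lemma}\label{ball}
There is $\kappa=\kappa(K)\ge1$ such that, for all $x,v\in\R^d_+$ with $|v|_1\le KL$, all $w\in\R^d$ and all $b\in\R$,
\[
\kappa\,\E_x\big[|b+w^\T X_1|\,e^{-\langle v,X_1\rangle}\big]\ge|w|_2\,\E_xe^{-\langle v,X_1\rangle}.
\]
\end{lemma}

\begin{proof}
Under $Q_1(x,\cdot)$, the state is the sum of $X_1^0$ and an independent vector. By conditioning on that vector, it suffices to treat $x=0$. We may also take $|w|_2=1$.

For $u\le1$, we have $|P_u^\T w|_2\ge e^{-K}$ and $\E X^0_{u,l}\ge ue^{-K}/K$. The It\^o isometry then gives $\operatorname{Var}(w^\T X_1^0)\ge1/C$. By (\ref{mom}), the fourth central moment is at most $C$. Apply the Paley--Zygmund inequality to the squared difference of two independent copies of $w^\T X_1^0$. This gives $\eta=\eta(K)>0$ such that $\mathbf P(|b+w^\T X_1^0|\ge\eta)\ge\eta$ for every $b$.

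By Markov's inequality, $\mathbf P(\langle v,X_1^0\rangle>C_1)\le\eta/2$ for some $C_1=C_1(K)$. So the expectation on the left is at least $\eta^2e^{-C_1}/2$, while the one on the right is at most $1$.
\end{proof}

\begin{lemma}\label{block}
Let $\ell^9/9\le m\le n$, with $n$ larger than a constant depending on $K$. For a block of length $2m$ there is a centred array $N$, a function of $\theta$ and of the observations in the block only, whose entries have $L^4$ norm at most $Cm^{-1/2}$. With probability at least $1-Cn^{-3}$, we have $|N|\le C\eps_m$ and, for all pilots,
\[
|\hat F-F-N|\le C\eps_m\Big(\eps_m+\max_{\lambda\in\mathcal G}\big\{\|\tilde J(\lambda)-J(\lambda)\|+|\tilde\rho(\lambda)-\rho(\lambda)|\big\}\Big).
\]
\end{lemma}

\begin{proof}
Put $p=8\ell$. A variable exceeds $e$ times its $L^p$ norm with probability at most $(dn)^{-8}$. We shall take a union over at most $Cnd^3$ such events. By Lemma~\ref{conc}, the averages over $S$ of $X_{k,a}$, $X_{k,a}X_{k,b}$ and $g_k$ are then all within $C\eps_m$ of their means. Jensen's inequality gives $\E g_k\ge1/C$.

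\emph{Balance.} Fix $\lambda$ and $j$. Just before step $k$ of (\ref{bal}), the vector $\varpi=w^+-w^-$ is $\F_{k-1}$-measurable. By (\ref{lap}), $\E[g_k\mid\F_k]$ is a constant multiple of $e^{-\langle v_1(\lambda),X_k\rangle}$, and $|v_1(\lambda)|_1\le KL$. Lemma~\ref{ball} therefore gives
\[
\E[\langle\varpi,\Delta_k\rangle\mid\F_{k-1}]=\E\big[g_k(\varpi_j-\kappa|\langle\varpi,x_k\rangle|)\mid\F_{k-1}\big]\le0 .
\]
Let $\Psi=\sum_l(w_l^++w_l^-)$ and $Y_k=\eps_m(2+|X_k|)$, so that $\eps_m|\Delta_k|/\kappa\le Y_k$. Step $k$ increases $\Psi$ by at most
\[
\eps_m\langle\varpi,\Delta_k\rangle/\kappa+\Psi\,Y_k\mathbf 1_{\{Y_k>1/2\}}.
\]
Put $r_k=\E[Y_k\mathbf 1_{\{Y_k>1/2\}}\mid\F_{k-1}]$. Then $\Psi$, divided by the running product of the $1+r_k$, is a non-negative supermartingale with initial value $2(d+1)$.

Since $p\eps_m\to0$, both $\E r_k$ and $\mathbf P(Y_k>1/2)$ are at most $d(Cp\eps_m)^p\le d(dn)^{-8}$. So, outside an event of probability $Cn^{-3}$, all $Y_k\le1/2$, $\sum_kr_k\le1$, and the final $\Psi$ is at most $e^{C\ell}$ for every $(\lambda,j)$. Now use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. For each $l$,
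\[
\frac{\eps_m}\kappa\Big|\sum_{k\in S}\Delta_{k,l}\Big|\le C\ell+\frac{\eps_m^2}{\kappa^2}\sum_{k\in S}\Delta_{k,l}^2\le C\ell .
\]
In other words,
\begin{equation}\label{balanced}
\sum_{k\in S}g_ku_k=O(m\eps_m),\qquad \sum_{k\in S}g_ku_kX_k=e_j\sum_{k\in S}g_k+O(m\eps_m).
\end{equation}

\emph{Noise.} Let $\xi_k=g_k(X_{k+1}-J(\lambda)^\T X_k-\rho(\lambda))$. By (\ref{reg}), the $u_k\xi_k$ are martingale differences. The variational equation gives $0\le J(\lambda)^\T\le\Gamma$ and $0\le\rho(\lambda)\le\mu$. The It\^o isometry and $(P_u)_{al}^2\le K(P_u)_{al}$ give $\operatorname{Var}(X_{k+1,a}\mid\F_k)\le C(1+(\Gamma X_k)_a)$. Hence
\[
\|\xi_{k,a}\|_p\le Cp,\qquad \E[\xi_{k,a}^2\mid\F_k]\le C\Big(1+\sum_b\Gamma_{ab}X_{k,b}^2\Big).
\]
By (\ref{ros}) and Lemma~\ref{conc}, each coordinate of $\sum_{k\in S}u_k\xi_k$ has $L^p$ norm at most $C\sqrt{pm}$. The same argument bounds its $L^4$ norm by $C\sqrt m$.

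\emph{Expansion.} Write the bracket in (\ref{Jhat}) as $\xi_k/g_k+(J-\tilde J)^\T X_k+(\rho-\tilde\rho)$ and apply (\ref{balanced}). This gives
\[
(\hat J-J)^\T e_j=\frac{\sum_{k\in S}u_k\xi_k}{m\,\E g_k}+O\big(\eps_m^2+\eps_m\|\tilde J-J\|+\eps_m|\tilde\rho-\rho|\big).
\]
The first terms on the right define the components of $N$ for $\Gamma$ and $J_i$, and their Riemann sums define those for $v^i$. Here $v^i=\int_0^LJ(ue_i)e_i\,du$. The integrand is $C$-Lipschitz by the variational equation, so the Riemann error is at most $C/n\le C\eps_m^2$.

For $\mu$ and $V$, take the averages over $S$ of $X_k-\mu$ and $(X_k-\mu)(X_k-\mu)^\T-V$. The remainders are $0$ and $O(\eps_m^2)$, and Lemma~\ref{conc} supplies the $L^4$ bounds.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{rate}.}
By enlarging $C$, we may assume that $n$ is large. Then $s\ge1$, since $B_{ii}\ge1/K$. Lemma~\ref{block} with zero pilots gives $|\hat F-F|\le C\eps$ with probability at least $1-Cn^{-3}$. We work on this event.

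On the feasible set of the linear program, $R(\cdot\,;\hat F)$ and $R(\cdot\,;F)$ differ by at most $C\eps$. The true pair $(B,c)$ is feasible and has $R(B,c;F)=0$. So the minimizer satisfies $R(B^*,c^*;F)\le C\eps$. By Theorem~\ref{id}(a), $|B^*-TB|\le C\eps$, where $t_i\in[K^{-2},K^2]$. For $0\le\tau\le K^2$, Duhamel's formula and (\ref{row}) give
\begin{equation}\label{duh}
e_i^\T(e^{-\tau B^*}-P_{\tau t_i})=-\int_0^\tau e_i^\T P_{ut_i}(B^*-t_iB)e^{-(\tau-u)B^*}du=O(\eps).
\end{equation}
At the grid point nearest to $1/t_i$, the criterion defining $\tau_i$ is therefore $O(\eps)$. Using (\ref{duh}) again, we get $|e_i^\T(P_{\tau_it_i}-\Gamma)|\le C\eps$.

Let $f_i(u)=(P_uVP_u^\T)_{ii}$. For $0\le u\le K^4$,
\[
f_i'(u)=-2\big(P_u\diag(c\circ\mu)P_u^\T\big)_{ii}\le-2c_i\mu_ie^{-2Ku}\le-1/C .
\]
On the other hand, $|f_i(u)-f_i(1)|\le C|e_i^\T(P_u-\Gamma)|$. Hence $|\tau_it_i-1|\le C\eps$. It follows that $|\tilde c-c|\le C\eps$ and $|\bar B-B|\le\kappa_1\eps$ for some $\kappa_1=\kappa_1(K)\ge1$. This is our choice of $\kappa_1$.

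After thresholding, $\tilde B_{ij}$ lies between $0$ and $B_{ij}$, and $|\tilde B_{ij}-B_{ij}|\le\min(|B_{ij}|,2\kappa_1\eps)$. Thus $|\tilde B-B|\le C\eps$ and $\|\tilde B-B\|\le Cs\eps$. Finally,
\[
|\tilde A-A|\le\|\tilde B-B\|\,|\tilde\mu|+\|B\|\,|\tilde\mu-\mu|\le Cs\eps .
\]
Strong consistency follows from the Borel--Cantelli lemma.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{low}.}
For $\beta\in\R_+^d$ with $\beta_1=0$ and $|\beta|_1\le1/2$, take
\[
B=I-e_1\beta^\T,\qquad\sigma_i=1,\qquad a_1=4(1-|\beta|_1),\qquad a_i=4\quad(i\ge2).
\]
Since $P_t=e^{-t}(I+te_1\beta^\T)$, this parameter lies in $\Theta_d(5)$. The coordinates $j\ge2$ are independent, with mean $4$ and variance $2$. The first coordinate satisfies
\[
dX_{t,1}=(4+h_t-X_{t,1})dt+\sqrt{X_{t,1}}\,dW_{t,1},\qquad h_t=\sum_j\beta_j(X_{t,j}-4)\ge-2 .
\]
Restart this coordinate at time $-n$ from an independent Gamma variable with shape $4$ and rate $2$. Call the resulting path law on $[-n,n]$ $\mathbf P'_\beta$. By (\ref{tv}), the restart changes the law of the observations by $O(de^{-n/5})=o(1)$ in total variation.

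By comparison, $X_{t,1}\ge Y_t$, where $dY=(2-Y)dt+\sqrt Y\,dW_{t,1}$ has the same initial value. The process $Y$ is stationary, strictly positive and independent of $h$, and $\E Y_t^{-1}=2/3$. Thus $\int h_t^2/X_{t,1}\,dt$ is finite almost surely under both $\mathbf P'_\beta$ and $\mathbf P'_0$. Girsanov's theorem gives
\begin{equation}\label{kl}
\mathrm{KL}(\mathbf P'_\beta,\mathbf P'_0)=\frac12\int_{-n}^n\E\frac{h_t^2}{X_{t,1}}\,dt\le\frac43\,n|\beta|_2^2 .
\end{equation}
Let $\eta>0$ be a small absolute constant. Note that $n\eps^2=\ell\le2\log d$.

For the first event, use $\beta=\eta\eps e_j$ with $2\le j\le d$. These parameters have $s\le2$ and are separated by $\eta\eps$. By (\ref{kl}), their divergences from $\mathbf P'_0$ are at most $3\eta^2\log d$. Fano's inequality gives the claim.

For the last two events, compare $\beta=0$ with $\beta_j=r/(d-1)$ for $j\ge2$, where $r=\eta\min(s_0\eps,1)$. Both parameters have $s\le s_0$. Their matrices differ by $r$ in $\|\cdot\|$, and their values of $a_1$ differ by $4r$. Since $d\ge n$, the divergence is at most $3\eta^2$. Le Cam's two-point inequality gives the claim.

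For the second event, take $B=I$ and $a_i=4\sigma_i^2$. Let $\sigma_j^2=1+\eta\eps$ for one index $j$, and let $\sigma_i^2=1$ otherwise. The coordinates are independent, and each has a Gamma stationary law with shape $8$ and scale $\sigma_i^2/2$. Put $\omega=\sigma_i^2(1-e^{-1})/2$. A transition from $x$ is Gamma with shape $8+\nu$ and scale $\omega$, where $\nu$ is Poisson with mean $e^{-1}x/\omega$. Revealing $\nu$ and using the explicit Poisson and Gamma divergences bounds the divergence of one transition by an absolute multiple of $\eta^2\eps^2(1+x)$. The same bound, without $x$, holds for the initial law. So the total divergence from the model with all $\sigma_i=1$ is $O(\eta^2\log d)$, and Fano's inequality applies again.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{clt}.}
We work on the $\F_{n'}$-measurable event of Theorem~\ref{rate}, and put $\Omega_n=0$ off it. For $\delta=(\dot\mu,\dot B,\dot c)$, write $\|\delta\|=|\dot\mu|+\|\dot B\|+|\dot c|$. Then $|\tilde\vartheta-\vartheta|\le C\eps$ and $\|\tilde\vartheta-\vartheta\|\le Cs\eps\to0$. Along the segment from $\vartheta$ to $\tilde\vartheta$, the drift matrix keeps its off-diagonal signs and has norm at most $K$, and $c$ stays positive and bounded. By Gronwall's inequality, the semigroup there has norm at most $Ke^{-t/(2K)}$ for large $n$.

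\emph{Smoothness.} We claim that, on this segment and for $\lambda\in\mathcal G$ and $t\le1$,
\begin{equation}\label{smooth}
\|\partial_\delta Dv_t(\lambda)\|\le C\|\delta\|,\qquad|D^2F[\delta,\delta']|\le C|\delta|\,\|\delta'\| .
\end{equation}
Indeed, $|v_t(\lambda)|_1\le KL$, so $G_t=B^\T+2\diag(c\circ v_t)$ has $\|G_t\|\le C$. The first variation of $v$ solves
\[
\partial_t\dot v=-G_t\dot v-\dot B^\T v-\dot c\circ v\circ v,\qquad\dot v_0=0 .
\]
Hence $|\dot v|\le C|\delta|$ and $|\dot v|_1\le C\|\delta\|$. Use primes for variations in the direction $\delta'$. The second variation solves the same linear equation, with source
\[
-\dot B^\T\dot v'-\dot B'^\T\dot v-2\dot c\circ v\circ\dot v'-2\dot c'\circ v\circ\dot v-2c\circ\dot v\circ\dot v'=O(|\delta|\,\|\delta'\|).
\]
It follows that $|\dot G|\le C|\delta|$ and $\|\dot G\|\le C\|\delta\|$, and that the second variation of $G$ is $O(|\delta|\,\|\delta'\|)$. Duhamel's formula for $\partial_tDv_t=-G_tDv_t$ transfers these bounds to $Dv_t$, and so to $\Gamma$ and $J_i$.

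For $V$, differentiate $BV+VB^\T=2\diag(c\circ\mu)$. The solution operator $H\mapsto\int_0^\infty P_tHP_t^\T dt$ is bounded in both $|\cdot|$ and $\|\cdot\|$. Thus $|\dot V|\le C|\delta|$ and $\|\dot V\|\le C\|\delta\|$. The source for the second variation is
\[
2\diag(\dot c\circ\dot\mu'+\dot c'\circ\dot\mu)-(\dot B\dot V'+\dot B'\dot V)-(\dot B\dot V'+\dot B'\dot V)^\T,
\]
which is $O(|\delta|\,\|\delta'\|)$. This proves (\ref{smooth}).

\emph{Linearization.} By (\ref{smooth}), $|(DF(\tilde\vartheta)-DF(\vartheta))\delta|\le Cs\eps|\delta|$. So Theorem~\ref{id}(b) holds at $\tilde\vartheta$ for large $n$, with a doubled constant. By the Hahn--Banach theorem, $y_\alpha$ exists and $|y_\alpha|_1\le C$. The bounds (\ref{smooth}) also give
\[
F(\vartheta)-F(\tilde\vartheta)=DF(\tilde\vartheta)(\vartheta-\tilde\vartheta)+O(s\eps^2).
\]
Together with $|\tilde A-A|\le Cs\eps$, they show that the pilot error in Lemma~\ref{block} is at most $Cs\eps$. The blocks satisfy $m\ge\ell^9/9$ and $\eps_m\le C\sqrt M\,\eps$. Hence, with probability tending to one, simultaneously for all $b$ and $\alpha$,
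\begin{equation}\label{lin}
\hat\vartheta_\alpha^{(b)}-\vartheta_\alpha=y_\alpha^\T N^{(b)}+O(Ms\eps^2).
\end{equation}
The remainder is $o(n^{-1/2})$ by assumption.

\emph{The limit.} By (\ref{tv}) and the Markov property, the joint law of $(X_k)_{k\le n'}$ and the $M$ blocks is within $CMd\,e^{-\ell^2/K}=o(1)$ of the product of its marginals in total variation. We may therefore treat these $M+1$ pieces as independent. Given $\F_{n'}$, the vectors
\[
\Xi_b=\sqrt{n/M}\,\big(y_\alpha^\T N^{(b)}\big)_{\alpha\in\mathcal I},\qquad 1\le b\le M,
\]
are then independent, identically distributed and centred. Their coordinates have fourth moments at most $C$, by Lemma~\ref{block} and $|y_\alpha|_1\le C$. Let $\Omega_n$ be their conditional covariance.

A third-order expansion of the characteristic function shows that the conditional characteristic function of $M^{-1/2}\sum_b\Xi_b$ differs from $e^{-z^\T\Omega_nz/2}$ by a quantity tending to zero. By Chebyshev's inequality, the sample covariance of the $\Xi_b$ differs from $\Omega_n$ by $o(1)$ in probability. Both assertions now follow from (\ref{lin}).\qed

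\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Amorino, C., Pina, F. and Podolskij, M. (2024). Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638.

Barczy, M., K\"ormendi, K. and Pap, G. (2015). Statistical inference for 2-type doubly symmetric critical irreducible continuous state and continuous time branching processes with immigration. \emph{J. Multivariate Anal.} 139.

Barczy, M., Li, Z. and Pap, G. (2015). Stochastic differential equation with jumps for multi-type continuous state and continuous time branching processes with immigration. \emph{ALEA} 12.

Barlow, M.T. and Yor, M. (1982). Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times. \emph{J. Funct. Anal.} 49.

Bickel, P.J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36.

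Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66.

Cox, J.C., Ingersoll, J.E. and Ross, S.A. (1985). A theory of the term structure of interest rates. \emph{Econometrica} 53.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{J. Amer. Statist. Assoc.} 118.

Dexheimer, N. and Jeszka, N. (2026). Sparse estimation for high-dimensional L\'evy-driven Ornstein--Uhlenbeck processes from discrete observations. arXiv:2603.06176.

Ga\"iffas, S. and Matulewicz, G. (2019). Sparse inference of the drift of a high-dimensional Ornstein--Uhlenbeck process. \emph{J. Multivariate Anal.} 169.

Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \emph{J. Mach. Learn. Res.} 16.

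Hansen, L.P. and Scheinkman, J.A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63.

Huang, J., Ma, C. and Zhu, C. (2011). Estimation for discretely observed continuous state branching processes with immigration. \emph{Statist. Probab. Lett.} 81.

Ibragimov, R. and M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.

Ji\v{r}ina, M. (1958). Stochastic branching processes with continuous state space. \emph{Czechoslovak Math. J.} 8.

Kawazu, K. and Watanabe, S. (1971). Branching processes with immigration and related limit theorems. \emph{Theory Probab. Appl.} 16.

Li, Z. and Ma, C. (2015). Asymptotic properties of estimators in a stable Cox--Ingersoll--Ross model. \emph{Stochastic Process. Appl.} 125.

Overbeck, L. and Ryd\'en, T. (1997). Estimation in the Cox--Ingersoll--Ross model. \emph{Econometric Theory} 13.

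Phillips, P.C.B. (1973). The problem of identification in finite parameter continuous time models. \emph{J. Econometrics} 1.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Singleton, K.J. (2001). Estimation of affine asset pricing models using the empirical characteristic function. \emph{J. Econometrics} 102.

Speakman, J.M.O. (1967). Two Markov chains with a common skeleton. \emph{Z. Wahrsch. Verw. Gebiete} 7.

Spencer, J. (1977). Balancing games. \emph{J. Combin. Theory Ser. B} 23.

Wu, W.B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102.

Xu, W. (2013). Parameter estimation in two-type continuous-state branching processes with immigration. arXiv:1303.5908.

Zhang, C.-H. and Zhang, S.S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} 76.
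\par}

\end{document}
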